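# Sorted norms with Gaussian weights dominate ridge in sparse/low-rank least-squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a sparse or low-rank regularizer must cost when the parameter has no such structure. For isotropic Gaussian designs, it need cost nothing to first order. Take the Slope norm, or its analogue on singular values, with weights equal to the expected sorted absolute entries, or singular values, of a standard Gaussian. Suppose the parameter is a sparse or low-rank part of any size plus an arbitrary remainder. We show that the resulting estimator is as accurate as a ridge oracle that is given the first part. The leading constant is one, and the excess is the optimal subgaussian rate for the first part alone. In particular, the minimum-norm interpolator, which has no tuning parameter, attains the best rate available to any interpolator. Without noise it is instance optimal with the best possible constant. A version of the bound holds under adversarial label contamination. Lastly, every other limiting shape of weights loses to ridge on some parameter.

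## 1 Introduction

Sparse and low-rank regression are usually studied on the premise that the structure is present. Thompson [20] treats both problems in one trace-regression framework. That work uses the sorted $\ell_1$ (Slope) norm [3] as a regularizer and as the basis of a robust loss. It obtains subgaussian rates with a tuning that depends neither on the sparsity or rank nor on the failure probability $\delta$. When the parameter is only close to a structured one, the oracle inequalities of [2, 20] charge the whole remainder as bias. Ridge regression does estimate part of a dense remainder, but it cannot exploit structure.

We ask whether one has to choose between the two. Rate bounds determine the Slope weights only up to constants, so their exact shape is still free. *Can it be chosen so that the sorted norm never loses to ridge?* We have four requirements.

- **(a) Every parameter.** The comparison should hold for each parameter and each noise vector, with no prior.
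- **(b) Leading constant one.** When the sample size $n$ is comparable to the dimension $p$, ridge improves on the zero estimator only by a constant factor. A comparison up to constants would say nothing.
- **(c) Subgaussian rates.** A sparse or low-rank component should cost only its optimal rate, whatever its magnitude, uniformly in $\delta$.
- **(d) One norm.** There should be no mixing parameter to switch between ridge and a sparse method. The construction should also cover matrices.

We show that one shape of weights meets these requirements, and that it is asymptotically the only one.

Section 2 gives the framework and Section 3 discusses related work. Section 4 states the results and Section 5 their limitations. The proofs are in the supplementary material.

## 2 Framework

### 2.1 Sparse and trace regression with a dense component

We write $\mathbb R^p$ for one of two Euclidean spaces, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

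- In the *vector case*, $m:=p$ and $V^\sharp\in\mathbb R^m$ lists the absolute entries of $V$ in nonincreasing order. We set $d_{\rm eff}(k):=k\log(ep/k)$.
- In the *matrix case*, $\mathbb R^p=\mathbb R^{d_1\times d_2}$, $m:=d_1\wedge d_2$, and $V^\sharp$ lists the singular values in nonincreasing order. We set $d_{\rm eff}(k):=k(d_1+d_2)$.

For $0\le k\le m$, we call $L$ *$k$-simple* if $L^\sharp$ has at most $k$ nonzero entries. We put $d_{\rm eff}(0):=0$. As in [20], $A^{(n)}:=A/\sqrt n$.

**Assumption 1.** We observe $X_1,\dots,X_n$ and
$$y=\mathfrak X(B^*)+\sqrt n\,\theta^*+\xi,\qquad \mathfrak X(B):=(\langle X_i,B\rangle)_{i\le n},\qquad B^*=L+D .$$
The $X_i$ are independent standard Gaussian elements of $\mathbb R^p$. The remainder $D$ and the noise $\xi$ are deterministic. The component $L$ is $k$-simple and $\theta^*$ has at most $\epsilon n$ nonzero entries. Both $L$ and $\theta^*$ may depend on the design.

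Random noise independent of the design is covered by conditioning. We write
$$\alpha:=n/p,\qquad b:=\|D\|,\qquad \sigma:=\|\xi^{(n)}\|,\qquad M:=\sqrt{\sigma^2+b^2}.$$
The scale $M$ involves neither $L$ nor $\theta^*$.

### 2.2 The estimators

**Definition 2.1 (Gaussian sorted norm).** Let $G$ be standard Gaussian in $\mathbb R^p$. We set
$$\omega:=\mathbb E\,G^\sharp,\qquad \|V\|_\sharp:=\sum_{i\le m}\omega_iV_i^\sharp .$$

This is a positive combination of Ky Fan norms, so it is convex in both cases. For a training error $\ell\ge0$, we consider
$$\hat B\in\operatorname{argmin}\big\{\|B\|_\sharp:\ \|y^{(n)}-\mathfrak X^{(n)}(B)\|\le\ell\big\}.\tag{1}$$
With contaminated labels we use
$$[\hat B,\hat\theta]\in\operatorname{argmin}\big\{\|B\|_\sharp+\tau\|\theta\|_\sharp:\ \|y^{(n)}-\mathfrak X^{(n)}(B)-\theta\|\le\ell\big\},\tag{2}$$
where $\|\theta\|_\sharp$ is the Gaussian sorted norm of $\mathbb R^n$. This is the constrained form of the augmented sorted Huber estimator of [20], with our norms.

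### 2.3 The ridge oracle

The oracle is given $L$ and $\theta^*$. It therefore sees $y^\circ:=\mathfrak X(D)+\xi$, and it runs ridge regression at the same training error:
$$\hat D:=\operatorname{argmin}\big\{\|B\|:\ \|y^{\circ(n)}-\mathfrak X^{(n)}(B)\|\le\ell\big\}.\tag{3}$$
If $L=0$ and $\theta^*=0$, this is ordinary ridge regression on the observed data.

We index the ridge path by a shrinkage factor $q\in[0,1)$ with $q\le\alpha$, and set
$$h^2:=\frac{\sigma^2+(1-q)^2b^2}{\alpha-q^2},\qquad \ell_q:=\frac{(\alpha-q)h}{\sqrt\alpha},\qquad r_q^2:=(1-q)^2b^2+q^2h^2.\tag{4}$$
Here $\ell_q$ and $r_q$ are the familiar deterministic equivalents of the training and estimation errors of ridge (see [10]). We do not rely on this fact.

**Assumption 2.** We have $M>0$ and, for some fixed $\gamma\in(0,1)$, $n\le p/\gamma$ and $\ell=\ell_q$ with $0\le q\le\alpha\wedge(1-\gamma)$.

If $n\le(1-\gamma)p$, then $\ell_0=M$ and $\ell_\alpha=0$, so every $\ell\in[0,M]$ is allowed. There is no upper bound on $p/n$. For larger $n$, the condition on $q$ excludes the end of the path near ordinary least squares.

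## 3 Contributions and related work

### 3.1 Slope versus ridge

Slope attains the minimax rate for sparse vectors [2, 18]. The known comparison with ridge points the other way. Wang, Weng and Maleki [25] show that ridge beats Slope at high noise, for weights bounded by a multiple of their root mean square. Hu and Lu [11] optimize the weights, but their design uses the limiting law of the signal. Lava [6] handles sparse plus dense signals with a two-parameter family that contains ridge and the Lasso. Kim et al. [12] prove instance-wise dominance results among linear spectral methods, up to constants.

Theorem 4.1 gives dominance with constant one for a fixed norm. It does not conflict with [25], since $\omega_1\asymp\sqrt{\log p}$ in the vector case. Our vector weights have the shape of the Benjamini–Hochberg weights of [3] at nominal level one. We know of no earlier result of this kind for vectors or matrices.

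### 3.2 Interpolation and instance optimality

With a sparse parameter and noisy labels, basis pursuit has squared error of order $\sigma^2/\log(p/n)$ [24]. Minimizing a norm with exponent slightly above one gives much faster rates, near the sparse rate in some regimes [8]. Muthukumar et al. [14] identify $\sigma^2n/p$ as the unavoidable price of interpolation. They attain the optimal order in two stages: a tuned sparse estimator, followed by a Euclidean fit of its residuals.

Corollary 4.2 attains the optimal order with a single minimum-norm interpolator. It needs no tuning, loses no logarithm, and covers low-rank matrices.

Without noise, the error of basis pursuit is at most a constant times the distance from $B^*$ to the $k$-sparse vectors, with high probability [26]. For our norm this constant tends to $\sqrt{1-n/p}$, which no decoder can improve.

### 3.3 Comments on the proofs

The choice of weights is inspired by the theorem of Chernoff and Savage [5] that the normal-scores test is never asymptotically less efficient than the $t$-test. Here the parameter plays the role that the noise plays there.

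The main fact we use is that the dual unit ball is almost invariant under $U\mapsto sU+tG$ when $s^2+t^2\le1$. A distributional form of this idea underlies Tanaka's inequality [19]. We prove a finite-dimensional form that also holds for singular values. We then use it to move a dual certificate from one error level to a higher one. This avoids computing the risk of (1).

The passage to the regression problem uses Gordon's theorem [9] and its convex version [17, 21]. These were applied to general interpolators in [13].

## 4 Formal results

Below, $c$ and $C$ are positive constants depending only on $\gamma$. For $\delta\in(0,1)$, let
$$\Delta:=\sqrt{\frac{d_{\rm eff}(k)+\log(ep/\delta)}{n}} .$$
For $k\ge1$, the term $\log(ep)$ is absorbed by $d_{\rm eff}(k)$.

### 4.1 Dominance over the ridge oracle

**Theorem 4.1.** Grant Assumptions 1 and 2 with $\theta^*=0$, and suppose $\Delta\le c$. With probability at least $1-\delta$, problems (1) and (3) are feasible and every solution of (1) satisfies
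$$\|\hat B-B^*\|\le r_q+\eta,\qquad \big|\,\|\hat D-D\|-r_q\big|\le\eta,\qquad \eta:=C\big(M\Delta+\sqrt{r_qM\Delta}\big).$$
Consequently, on the same event and for all $t\in(0,1]$,
$$\|\hat B-B^*\|\le(1+t)\,\|\hat D-D\|+\frac{CM}{t}\sqrt{\frac{d_{\rm eff}(k)+\log(ep/\delta)}{n}}.\tag{5}$$

With $k=0$, this says that (1) does not lose to ridge on any parameter, to first order. With $k\ge1$, the bound does not grow with $\|L\|$, whereas the error of ordinary ridge does when $n<p$. The estimator depends on neither $k$, $\delta$ nor the decomposition of $B^*$.

**Corollary 4.2 (Interpolation).** Grant Assumption 1 with $\theta^*=0$. Let $n\le(1-\gamma)p$, $\ell=0$ and $\Delta\le c$. With probability at least $1-\delta$, for all $t\in(0,1]$,
$$\|\hat B-B^*\|\le(1+t)\sqrt{\Big(1-\frac np\Big)\|D\|^2+\frac{\sigma^2n}{p-n}}+\frac{CM\Delta}{t}.$$
This includes exact recovery when $M=0$.

**Remark 1 (Optimality).** Suppose $D=0$, so that $B^*$ is $k$-simple, and let $k\ge1$. The bound is then of order
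$$\sigma\sqrt{\frac np}+\sigma\sqrt{\frac{d_{\rm eff}(k)+\log(1/\delta)}{n}} .$$
Every interpolator $\tilde B$ satisfies $\mathfrak X(\tilde B-B^*)=\xi$, hence $\|\tilde B-B^*\|\ge\|\hat D\|$. So (5) compares $\hat B$ with the interpolator closest to the truth, and the first term cannot be removed. The quantity $\sigma\sqrt{d_{\rm eff}(k)/n}$ is the minimax rate under Gaussian noise [4, 16].

Suppose instead $\xi=0$, and take $L$ to be a best $k$-simple approximation of $B^*$. Then
$$\|\hat B-B^*\|\le\big(\sqrt{1-n/p}+C\sqrt\Delta\big)\min_{L'\ k\text{-simple}}\|B^*-L'\| .$$
For $B^*$ uniform on the unit sphere, identity (17) below shows that no estimator improves the constant $\sqrt{1-n/p}$.

### 4.2 Adversarial label contamination

Let $\varkappa$ be the smallest number such that $\langle\xi,\vartheta\rangle\le\varkappa M\|\vartheta\|_\sharp$ for all $\vartheta\in\mathbb R^n$. It is bounded in probability for iid noise with $\psi_2$-norm $O(M)$.

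**Theorem 4.3.** Grant Assumptions 1 and 2. Take $\tau\ge C(1+\varkappa)$, let $\beta:=\tau\sqrt{\epsilon\log(e/\epsilon)}$, and suppose $\Delta+\beta\le c$. With probability at least $1-\delta$, every solution of (2) satisfies
$$\|\hat B-B^*\|\le r_q+C\big(M\Delta+\sqrt{r_qM\Delta}+M\beta\big).$$

### 4.3 Uniqueness of the weights

Let $n/p\to\alpha_0\in(0,1)$. In the matrix case, let $d_1/d_2$ have a limit in $(0,\infty)$. Identify $v\in\mathbb R^m$ with the step function $t\mapsto\sqrt m\,v_{\lceil mt\rceil}$. This embeds $\mathbb R^m$ isometrically in $L^2(0,1)$.

Let $Q$ be the decreasing quantile function of the half-normal law, or of the Marchenko–Pastur law of singular values, scaled to unit norm. It is the limit of $\omega/\sqrt p$.

**Theorem 4.4.** Let $v$ be nonnegative nonincreasing weights with $\|v\|=1$, converging in $L^2(0,1)$ to some $W\ne Q$. From noiseless data, let $\hat B_v$ be an interpolator minimizing $\sum_iv_iB_i^\sharp$, and let $\hat B_2$ be the interpolator of minimum Euclidean norm. There are $c_0>0$ and parameters $B^*$ of unit norm such that, with probability tending to one,
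$$\|\hat B_v-B^*\|^2\ge\|\hat B_2-B^*\|^2+c_0 .$$

Thus Theorem 4.1 fails for the $\ell_1$ norm, for the nuclear norm, and for the weights $\sqrt{\log(Ap/i)}$ with fixed $A\ge2$.

## 5 Discussion

In the analyses of [2, 15, 20], the weights only need to dominate the noise. If they match a Gaussian exactly, the same regularizer also handles the unstructured part of the parameter as well as ridge does.

Our assumptions are narrower than those of [20], which allows subgaussian correlated designs and feature-dependent noise. We do not know whether dominance extends to non-Gaussian designs.

The contamination term in Theorem 4.3 is of order $\sqrt{\epsilon\log(1/\epsilon)}$. When $r_q\asymp M$, it contributes only a multiple of $\tau^2M\epsilon\log(e/\epsilon)/t$ to a bound of the form (5). When $r_q\ll M$, it is weaker than the rate $\epsilon\log(1/\epsilon)$ of [15, 20]. We have not closed this gap.

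## References

1. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
2. P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
3. M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
4. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.
5. H. Chernoff, I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 1958.
6. V. Chernozhukov, C. Hansen, Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 2017.
7. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
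8. K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*, 2022.
9. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
10. T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
11. H. Hu, Y. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inform. Theory*, 2022.
12. J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
13. F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
14. V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.
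15. S. Minsker, M. Ndaoud, L. Wang. Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
16. G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 2011.
17. M. Stojnic. A framework to characterize performance of LASSO algorithms. Preprint, 2013.
18. W. Su, E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 2016.
19. H. Tanaka. An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Z. Wahrsch. Verw. Gebiete*, 1973.
20. P. Thompson. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
21. C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
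22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. J. von Neumann. Some matrix inequalities and metrization of matric-space. *Tomsk Univ. Rev.*, 1937.
24. G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.
25. S. Wang, H. Weng, A. Maleki. Does SLOPE outperform bridge regression? arXiv:1909.09345.
26. P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.

# Supplementary material

## 6 Basic notation

The *symmetries* are the signed permutations in the vector case, and the maps $V\mapsto O_1VO_2$ with $O_1,O_2$ orthogonal in the matrix case. They preserve $V^\sharp$ and the law of $G$. We write $\operatorname{diag}(v)$ for the vector $v$, or for the matrix with diagonal $v$.

We have $\langle U,V\rangle\le\langle U^\sharp,V^\sharp\rangle$ [23]. Equality holds when $U$ and $V$ are *aligned*, meaning that one symmetry maps them to $\operatorname{diag}(U^\sharp)$ and $\operatorname{diag}(V^\sharp)$. In particular, $V\mapsto V^\sharp$ is 1-Lipschitz.

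Let $N:=\|\cdot\|_\sharp/\sqrt p$. It is the support function of
$$K:=\operatorname{conv}\{U:U^\sharp=\omega/\sqrt p\}.$$
Since $\|\omega\|^2\le p$, the set $K$ lies in the unit ball and $N$ is 1-Lipschitz. For all $U$ and $Y$,
$$N(Y)\ge\langle U,Y\rangle-\operatorname{dist}(U,K)\,\|Y\|.\tag{6}$$
We write $N_n$ and $K_n$ for the same objects on $\mathbb R^n$, and $\Delta_0:=\sqrt{\log(ep)/p}$. Constants may change from line to line.

## 7 Proofs of Theorems 4.1 and 4.3

### 7.1 Properties of the Gaussian sorted norm

**Lemma 7.1 (Stability).** If $U\in K$ and $s,t\ge0$ satisfy $s^2+t^2\le1$, then
$$\mathbb E\operatorname{dist}(sU+tG/\sqrt p,\,K)\le C\Delta_0 .$$

*Proof.* Let $\mathcal M$ be the set of nonnegative nonincreasing $v\in\mathbb R^m$ with $\|v\|\le1$. For $v\in\mathcal M$, the function
$$F(U):=\mathbb E\langle v,(sU+tG/\sqrt p)^\sharp\rangle$$
is convex and invariant under the symmetries. Let $G'$ be an independent copy of $G$. For $U\in K$, convexity and Jensen's inequality give
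$$F(U)\le F\big(\operatorname{diag}(\omega)/\sqrt p\big)\le\mathbb EF\big(\operatorname{diag}(G'^\sharp)/\sqrt p\big)=\mathbb EF(G'/\sqrt p)\le\langle v,\omega\rangle/\sqrt p .$$
The last step uses that $sG'+tG$ has the law of $\sqrt{s^2+t^2}\,G$. With $Y:=sU+tG/\sqrt p$, it follows that
$$\operatorname{dist}(Y,K)=\sup_{\|V\|\le1}\{\langle Y,V\rangle-N(V)\}\le\sup_{v\in\mathcal M}\langle v,Y^\sharp-\mathbb EY^\sharp\rangle .$$

By Gaussian concentration, the centered process on the right has increments of $\psi_2$-norm at most $C\|v-v'\|/\sqrt p$. Talagrand's comparison theorem [22, Corollary 8.6.3] bounds its expected supremum by $C/\sqrt p$ times the Gaussian width of $\mathcal M$. The square of this width is at most the statistical dimension of the monotone cone, which equals $\sum_{i\le m}1/i$ [1]. ∎

**Lemma 7.2 (Near additivity).** If $L$ is $k$-simple, then for all $Y$,
$$N(L+Y)\ge N(L)+N(Y)-C\sqrt{d_{\rm eff}(k)/p}\;\|Y\| .$$

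*Proof.* Assume $k\ge1$. Put $\Omega^2:=\sum_{i\le k}\omega_i^2$, and $\omega_i:=0$ for $i>m$. In the matrix case $\omega_1\le\sqrt{d_1}+\sqrt{d_2}$ [7]. In the vector case, Jensen's inequality gives
$$\Omega^2\le4k\log\Big(\frac1k\sum_j\mathbb Ee^{G_j^2/4}\Big)=4k\log(\sqrt2\,p/k).$$
So $\Omega^2\le Cd_{\rm eff}(k)$ in both cases.

After a symmetry, $L=\operatorname{diag}(L^\sharp)$. Obtain $Y'$ from $Y$ by zeroing the first $k$ entries, or the first $k$ rows and columns. Let $U$ equal $\operatorname{diag}(\omega_1,\dots,\omega_k)$ on the leading block. On the complementary block, let it carry $\omega_{k+1},\dots,\omega_m$, aligned with $Y'$. Then $U^\sharp=\omega$, so
$$\|L+Y\|_\sharp\ge\langle U,L+Y\rangle\ge\|L\|_\sharp-\Omega\|Y\|+\sum_i\omega_{k+i}Y_i'^\sharp .$$
Since $\sum_i(\omega_i-\omega_{k+i})^2\le\sum_i(\omega_i^2-\omega_{k+i}^2)=\Omega^2$, the last sum is at least $\|Y'\|_\sharp-\Omega\|Y\|$. Finally, $(Y-Y')^\sharp$ has at most $2k$ nonzero entries, so $\|Y'\|_\sharp\ge\|Y\|_\sharp-\sqrt2\,\Omega\|Y\|$. ∎

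### 7.2 Deterministic bounds

Let $R:=\sqrt{b^2+h^2}$. From (4) and $\alpha-q^2\ge\gamma\alpha$ we get
$$\sigma^2+r_q^2=\alpha h^2\asymp M^2,\qquad \gamma b\le r_q\le CM,\qquad M\le Ch,\qquad R\asymp h,\tag{7}$$
with constants depending only on $\gamma$.

We work with points $P=(a,w)$ of the plane, with length $|P|$. Later, $w$ will be the component of an error along a Gaussian direction, and $a$ the length of the rest. Define
$$P_0:=(b,0),\qquad P_*:=(a_*,w_*):=((1-q)b,\;qh),$$
$$\psi(P):=\sqrt\alpha\Big(\sqrt{\sigma^2+|P|^2}-\ell\Big)-w .$$
For $\phi\in[0,\pi/2]$, let $e_\phi:=(-\cos\phi,\sin\phi)$. Let $e_*:=(-b,h)/R$, which is one of these vectors. The function $\psi$ is convex, and direct computation gives
$$\psi(P_*)=0,\qquad \nabla\psi(P_*)=-\frac{(1-q)R}{h}\,e_*,\qquad P_*-P_0=qR\,e_*.\tag{8}$$

Fix $\eta\in(0,M]$ and put $r:=r_q+\eta$. Convexity and (8) give, for all $P$,
$$\langle e_*,P-P_*\rangle\ge-\lambda_0\psi(P),\qquad \lambda_0:=\frac h{(1-q)R}\asymp1.\tag{9}$$
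If $|P|=r$, then (7) and $r^2-r_q^2\ge\eta r$ give, for some $c_1=c_1(\gamma)>0$,
$$w-w_*=\sqrt\alpha\Big(\sqrt{\sigma^2+r^2}-\sqrt{\sigma^2+r_q^2}\Big)-\psi(P)\ge c_1\frac{\eta r}h-\psi(P).\tag{10}$$

**Lemma 7.3.** For every $\phi\in[0,\pi/2]$ there are $\phi'\in[\phi,\pi/2]$ and $\lambda\in[c,C]$ such that, whenever $|P|=r$,
$$\langle e_{\phi'},P-P_0\rangle-\langle e_\phi,P_*-P_0\rangle\ge c\,\eta^2/h-\lambda\psi(P).$$

*Proof.* For $x\in[0,1]$, let $f_x:=(1-x)e_*+xe_{\pi/2}$. Then $2^{-1/2}\le|f_x|\le1$. Put $x_0:=c_2\eta/r$ with $c_2:=1\wedge(c_1\gamma^2/8)$. Define $\phi_0$ by $e_{\phi_0}=f_{x_0}/|f_{x_0}|$, and take $\phi':=\phi\vee\phi_0$. By (8), the left side of the claim equals
$$\langle e_{\phi'},P-P_*\rangle+qR\,\langle e_{\phi'}-e_\phi,e_*\rangle .$$

We have $e_{\phi'}=f_x/|f_x|$ for some $x\in[x_0,1]$. By (9) and (10), the first term is at least $c_1c_2\eta^2/h-\lambda\psi(P)$, where $\lambda:=((1-x)\lambda_0+x)/|f_x|$.

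The second term vanishes if $\phi'=\phi$. Otherwise it is at least
$$-\tfrac12qR\,|e_{\phi_0}-e_*|^2\ge-2Rx_0^2\,|e_{\pi/2}-e_*|^2\ge-\frac{4x_0^2b^2}{h}\ge-\frac{c_1c_2\eta^2}{2h}.$$
Here we used $|e_{\pi/2}-e_*|^2\le2b^2/R^2$ and $b\le r/\gamma$. ∎

### 7.3 Moving the dual certificate

For a unit vector $g\in\mathbb R^p$ and $P=(a,w)$ with $a\ge0$, let
$$\nu_g(P):=\min\{N(D+wg+Z):\ Z\perp g,\ \|Z\|\le a\}.$$
Let $\nu(P):=\mathbb E\nu_g(P)$, with $g$ uniform on the sphere.

The function $\nu_g(P)$ is 1-Lipschitz in $P$, as one sees by rescaling $Z$. It is $|P|$-Lipschitz in $g$, as one sees by rotating one unit vector to another within their common plane. Concentration on the sphere and a grid of mesh $r/\sqrt p$ therefore give, with probability at least $1-\delta$,
$$\sup_{|P|\le r}|\nu_g(P)-\nu(P)|\le Cr\sqrt{\log(ep/\delta)/p}.\tag{11}$$

**Proposition 7.4.** There is $\lambda\in[c,C]$ such that, for all $P$ with $a\ge0$ and $|P|=r$,
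$$\nu(P)+\lambda\psi(P)\ge\nu(P_*)+c\,\eta^2/h-Cr\Delta_0 .$$

*Proof.* Let $(g,g')$ be a uniformly random orthonormal pair. Let $\mathcal F$ be the event on which $\operatorname{dist}(g,K)\le C\Delta_0$ and, for every unit vector $g''\in\operatorname{span}(g,g')$,
$$\sup_{|P|\le r}|\nu_{g''}(P)-\nu(P)|\le Cr\Delta_0,\qquad |\langle D,g''\rangle|\le Cr\Delta_0 .$$
For $C$ large, $\mathbb P(\mathcal F)\ge3/4$. The distance bound follows from Lemma 7.1 and $\mathbb E\big\|G/\|G\|-G/\sqrt p\big\|\le C/\sqrt p$. The supremum bound follows from (11) and a grid of $O(\sqrt p)$ angles. The last bound follows from $b\le r/\gamma$.

Fix a value of $g$ for which the conditional probability of $\mathcal F$ is at least $3/4$. By the minimax theorem,
$$\nu_g(P_*)=\max_{U\in K}\big\{\langle U,D+w_*g\rangle-a_*\|U-\langle U,g\rangle g\|\big\}.$$
Write a maximizer as $U=\mu(\pm\sin\phi\;g+\cos\phi\;f)$, where $\mu\in[0,1]$, $\phi\in[0,\pi/2]$, and $f\perp g$ is a unit vector. Let
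$$\rho:=b-\langle f,D\rangle\ge0 .$$
Since $w_*\ge0$,
$$\nu(P_*)\le\mu\big[\langle e_\phi,P_*-P_0\rangle-\rho\cos\phi\big]+Cr\Delta_0.\tag{12}$$
Below we apply (6) to elements $Y$ with $\|Y\|\le b+r\le Cr$.

*Case 1: $\mu\le h/R$.* By (8) and (12), $\nu(P_*)\le w_*+Cr\Delta_0$. Applying (6) with $g$ in place of $U$ gives $\nu(P)\ge w-Cr\Delta_0$. The claim follows from (10), with $\lambda=1$.

*Case 2: $\mu>h/R$.* Take $\phi'$ from Lemma 7.3. Choose $s\in[0,1]$ with $s\cos\phi=\cos\phi'$, and set
$$U':=sU+\mu\sqrt{1-s^2}\;g'=\mu(\sin\phi'\;g''+\cos\phi'\;f).$$
Here $g''$ is a unit vector of $\operatorname{span}(g,g')$, because $s^2\sin^2\phi+1-s^2=\sin^2\phi'$.

Realize $g'$ as the normalized projection onto $g^\perp$ of an independent standard Gaussian $G'$. Then $\mathbb E\|g'-G'/\sqrt p\|\le C/\sqrt p$. By Lemma 7.1 and Markov's inequality, we can choose $g'$ so that $\mathcal F$ holds and also
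$$\operatorname{dist}(U',K)\le C\Delta_0,\qquad |\langle f,g'\rangle|\le C\Delta_0 .$$
Apply (6) with $U'$ to $Y=D+wg''+Z$, where $Z\perp g''$ and $\|Z\|\le a$. This gives
$$\nu(P)\ge\mu\big[(\langle f,D\rangle-a)\cos\phi'+w\sin\phi'\big]-Cr\Delta_0=\mu\big[\langle e_{\phi'},P-P_0\rangle-\rho\cos\phi'\big]-Cr\Delta_0 .$$
Now subtract (12). The terms in $\rho$ contribute $\mu\rho(\cos\phi-\cos\phi')\ge0$. Lemma 7.3 bounds the other terms, and $c\le\mu\le1$ by (7). ∎

### 7.4 Properties for Gaussian designs

Call $[V;\vartheta]\in\mathbb R^p\times\mathbb R^n$ *feasible* if $\|\xi^{(n)}-\mathfrak X^{(n)}(V)-\vartheta\|\le\ell$. Let $z\in\mathbb R^n$ and $G\in\mathbb R^p$ be independent standard Gaussians, and put
$$\Psi(V,\vartheta):=\sqrt\alpha\Big(\big\|\xi^{(n)}+\|V\|z^{(n)}-\vartheta\big\|-\ell\Big)-\frac{\langle G,V\rangle}{\sqrt p}.$$

**Lemma 7.5.** Let $\mathcal A\subset\mathbb R^p\times\mathbb R^n$ be deterministic and closed.

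1. The probability that $\mathcal A$ contains a feasible point is at most $2\,\mathbb P(\Psi\le0\text{ somewhere on }\mathcal A)$.
2. If $\mathcal A\subset\mathbb R^p\times\{0\}$ is compact and convex, the probability that it contains no feasible point is at most $2\,\mathbb P(\Psi>0\text{ on }\mathcal A)$.

*Proof.* We use [21, Theorem II.1 and (21)]. Let $\mathbf X$ be a standard Gaussian matrix and $H$ a continuous function. For $x$ and $u$ ranging over compact sets, put
$$\Phi:=\min_x\max_u\{u^\top\mathbf Xx+H(x,u)\},\qquad \Phi':=\min_x\max_u\{\|x\|\langle z,u\rangle-\|u\|\langle G,x\rangle+H(x,u)\}.$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. If the sets are convex and $H$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.

The first inequality remains true if $H$ depends on an extra minimization variable $\vartheta$. To see this, apply it to $x=(V,\varsigma\vartheta)$ with an enlarged matrix, and let $\varsigma\to0$.

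For compact $\mathcal A$, take $\|u\|\le n^{-1/2}$ and $H=\sqrt n\,(\langle u,\xi^{(n)}-\vartheta\rangle-\ell\|u\|)$. Then $\Phi$ has the law of
$$\min_{\mathcal A}\big(\|\xi^{(n)}-\mathfrak X^{(n)}(V)-\vartheta\|-\ell\big)_+,$$
and $\Phi'=\min_{\mathcal A}\Psi_+/\sqrt\alpha$. Let $t\downarrow0$. For closed $\mathcal A$, exhaust it by compact sets. ∎

### 7.5 Proof of Theorems 4.1 and 4.3

We treat both theorems together. For Theorem 4.1, read $\vartheta=0$ and $\beta=0$ throughout. Put
$$\eta:=C_*\big(M\Delta+\sqrt{r_qM\Delta}+M\beta\big),\qquad r:=r_q+\eta,\qquad \zeta:=\sqrt\alpha\,\Delta\,r .$$
We choose $C_*\ge1$ large, and then the constant $c$ of the theorems small enough that $\eta\le M$. The other constants below do not depend on $C_*$.

The number $\eta^2$ is at least $C_*$ times each of $M\Delta\eta$, $M\Delta r_q$ and $M^2\beta^2$. With (7), this gives
$$\eta^2/h\ge cC_*\big(\zeta+\sqrt\alpha M\beta^2\big),\qquad r\Delta_0\le\zeta\le C\eta/C_* .\tag{13}$$

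Let $g:=G/\|G\|$ and $P(V):=(\|V-\langle V,g\rangle g\|,\langle V,g\rangle)$, so that $|P(V)|=\|V\|$. There is an event $\mathcal E$ of probability at least $1-\delta/8$ on which:

- **(E1)** $|\Psi(V,0)-\psi(P(V))|\le C\sqrt\alpha\,\Delta\|V\|$ for all $V$, and $\|\xi^{(n)}+rz^{(n)}\|\asymp M$;
- **(E2)** $|\langle D,g\rangle|\le C\zeta$ and $\sup_{|P|\le r}|\nu_g(P)-\nu(P)|\le C\zeta$;
- **(E3)** $\operatorname{dist}(z^{(n)},K_n)\le C\Delta$.

For (E1), the component of $z^{(n)}$ along $\xi$ is $O(\Delta)$, the orthogonal component has norm $1+O(\Delta)$, and $\|G\|/\sqrt p=1+O(\sqrt\alpha\Delta)$. Item (E2) follows from concentration on the sphere and (11). Item (E3) follows from Lemma 7.1 and Gaussian concentration.

We apply Lemma 7.5 four times. Each application fails with probability at most $\delta/4$.

**Step 1: two feasible points.** Let $s:=C_1\zeta$. By (13), $s\le\gamma h$ and $s<\eta$ once $C_*$ is large. Concavity of the square root gives
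$$\psi(a_*,w_*+s)\le-s\Big(1-q-\frac s{2h}\Big)\le-\frac{\gamma s}2 .$$
Consider $V=(w_*+s)g+Z$ with $Z\perp g$ and $\|Z\|\le a_*$. It has norm at most $r_q+s$. If $C_1$ is large, (E1) gives $\Psi(V,0)\le0$.

By (E2), one choice of $Z$ gives $N(D+V)\le\nu(P_*)+C_2\zeta$. The choice $Z=-(1-q)(D-\langle D,g\rangle g)$ gives $\|D+V\|\le qR+C_2\zeta$. By Lemma 7.5(2), applied twice, there are feasible points $[V_0;0]$ and $[V_1;0]$ with
$$\|V_0\|\le r_q+s<r,\qquad N(D+V_0)\le\nu(P_*)+C_2\zeta,\qquad \|D+V_1\|\le qR+C_2\zeta.\tag{14}$$

**Step 2: the oracle.** By (8), the 1-strongly convex function
$$P\mapsto\tfrac12|P-P_0|^2+\frac{qh}{1-q}\,\psi(P)$$
is minimized at $P_*$, with value $\frac12(qR)^2$.

On $\mathcal E$, suppose that $\|D+V\|\le qR+C_2\zeta$ and $\Psi(V,0)\le0$. Since $qR\le b+w_*\le Cr$, we have $\|V\|\le Cr$. Hence $\psi(P(V))\le C\zeta$. Moreover,
$$|P(V)-P_0|\le\|D+V\|+2|\langle D,g\rangle|\le qR+C\zeta .$$
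Strong convexity and (13) now give $|P(V)-P_*|^2\le Ch\zeta<\eta^2$.

By Lemma 7.5(1), no feasible $[V;0]$ satisfies both $\|D+V\|\le qR+C_2\zeta$ and $|\,\|V\|-r_q|\ge\eta$. By (14), $V=\hat D-D$ satisfies the first condition. This proves $|\,\|\hat D-D\|-r_q|\le\eta$.

**Step 3: no good feasible point at radius $r$.** Define the convex function
$$J(V,\vartheta):=N(B^*+V)-N(L)+\tau\sqrt\alpha\,\big[N_n(\theta^*+\vartheta)-N_n(\theta^*)\big].$$
Up to a positive factor and an additive constant, this is the objective at $[B^*+V;\theta^*+\vartheta]$. For $\|V\|=r$, Lemma 7.2 on $\mathbb R^p$ and on $\mathbb R^n$ gives
$$J(V,\vartheta)\ge J_-(V,\vartheta):=N(D+V)+\sqrt\alpha\big[\tau N_n(\vartheta)-C_3\beta\|\vartheta\|\big]-C_3\zeta .$$
The set
$$\mathcal A:=\{[V;\vartheta]:\ \|V\|=r,\ J_-(V,\vartheta)\le\nu(P_*)+C_2\zeta\}$$
is closed and does not depend on $L$ or $\theta^*$. We claim that $\Psi>0$ on $\mathcal A$ whenever $\mathcal E$ holds.

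Let $\|V\|=r$. Since $N(D+V)\ge\nu_g(P(V))$, Proposition 7.4, (E1) and (E2) give
$$N(D+V)+\lambda\Psi(V,0)\ge\nu(P_*)+c\,\eta^2/h-C\zeta.\tag{15}$$

Let $x:=\xi^{(n)}+rz^{(n)}$. For any $\beta'\in[0,1]$,
$$\|x-\vartheta\|\ge\sqrt{\|x\|^2+\|\vartheta\|^2}-\frac{2|\langle x,\vartheta\rangle|}{\|x\|}\ge(1-\beta'^2)\|x\|+\beta'\|\vartheta\|-\frac{2|\langle x,\vartheta\rangle|}{\|x\|}.$$
By (6), (E3) and the definition of $\varkappa$,
$$|\langle x,\vartheta\rangle|\le(\varkappa M+r)N_n(\vartheta)+Cr\Delta\|\vartheta\| .$$
Take $\beta':=C_4(\beta+r\Delta/M)$ with $C_4$ large. It is at most one when $\Delta+\beta$ is small. Using $\|x\|\asymp M$ and $\tau\ge C(1+\varkappa)$, we obtain
$$\lambda\Psi(V,\vartheta)\ge\lambda\Psi(V,0)-\sqrt\alpha\big[\tau N_n(\vartheta)-C_3\beta\|\vartheta\|\big]-C\big(\zeta+\sqrt\alpha M\beta^2\big).\tag{16}$$

On $\mathcal A$, inequalities (15), (16) and (13) yield
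$$\lambda\Psi(V,\vartheta)\ge c\,\eta^2/h-C\big(\zeta+\sqrt\alpha M\beta^2\big)>0 .$$
This proves the claim. By Lemma 7.5(1), $\mathcal A$ contains no feasible point.

**Step 4: conclusion.** The pair $[\hat B-B^*;\hat\theta-\theta^*]$ minimizes $J$ over the convex set of feasible points. By (14) and the triangle inequality, $J(V_0,0)\le\nu(P_*)+C_2\zeta$.

Suppose $\|\hat B-B^*\|>r$. The segment from this pair to $[V_0;0]$ then contains a feasible point with $\|V\|=r$ and $J\le\nu(P_*)+C_2\zeta$. That point lies in $\mathcal A$, contradicting Step 3. Hence $\|\hat B-B^*\|\le r_q+\eta$.

Finally, when $\beta=0$ we have $\eta\le tr_q/3+CM\Delta/t$. Together with $(1+t/3)/(1-t/3)\le1+t$, this gives (5). ∎

### 7.6 Proof of Corollary 4.2

If $M>0$, take $q=\alpha$ in Theorem 4.1. Then $\ell_\alpha=0$ and $r_\alpha^2=(1-\alpha)b^2+\sigma^2\alpha/(1-\alpha)$.

If $M=0$, then $V=\hat B-B^*$ satisfies $\mathfrak X(V)=0$. By Lemma 7.2, it also satisfies $N(V)\le C\sqrt\alpha\,\Delta\|V\|$. By (6), Lemma 7.1 and Gaussian concentration, with probability at least $1-\delta/2$ every unit vector with the latter property has
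$$\Psi(V,0)\ge\sqrt\alpha\,\|z^{(n)}\|-N(V)-\operatorname{dist}(G/\sqrt p,K)\ge\sqrt\alpha\,(1-C\Delta)>0 .$$
By Lemma 7.5(1), with probability at least $1-\delta$ no such unit vector lies in the kernel of $\mathfrak X$. So $V=0$. ∎

## 8 Proof of Theorem 4.4

Draw $B^*$ uniformly from the unit sphere, independently of the design. By Fubini's theorem, it suffices to prove the claim for this random parameter. All limits below are in probability.

Let $E$ be the span of $X_1,\dots,X_n$. Then $Y:=\hat B_2$ is the projection of $B^*$ onto $E$, and $\|Y\|^2\to\alpha_0$. Given the data, $B^*-Y$ is uniform on a sphere of radius at most one in $E^\perp$. Hence every estimator $\tilde B$ satisfies
$$\|\tilde B-B^*\|^2=\|Y-B^*\|^2+\|\tilde B-Y\|^2+\|\tilde B-Y\|\,O_{\mathbb P}(p^{-1/2}).\tag{17}$$
It remains to bound $\|\hat B_v-Y\|$ from below.

The vector $g:=Y/\|Y\|$ is uniform on the sphere. By the Glivenko–Cantelli or Marchenko–Pastur theorem, $g^\sharp\to Q$ pointwise. The convergence also holds in $L^2(0,1)$, since all these functions have unit norm.

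Let $U_0$ be aligned with $g$, with $U_0^\sharp=v$. Given $Y$, the space $E\cap g^\perp$ is a uniformly random subspace of $g^\perp$ of dimension $n-1$. Therefore
$$\operatorname{dist}(U_0,E)^2\to\kappa:=(1-\alpha_0)\big(1-\langle W,Q\rangle^2\big)>0 .$$

The optimality conditions for $\hat B_v$ provide $U\in E$ that maximizes $\langle\cdot,\hat B_v\rangle$ over $K_v:=\operatorname{conv}\{U':U'^\sharp=v\}$. Since $U_0\in K_v$ and $\|U\|\le1=\|U_0\|$,
$$\langle U_0-U,Y\rangle\le2\|\hat B_v-Y\|,\qquad \|U_0-U\|^2\le2\langle U_0-U,U_0\rangle.\tag{18}$$

The function $Q$ is positive, continuous and strictly decreasing on $(0,1)$. So $W$ is an $L^2$-limit of positive combinations of indicators $\mathbf 1\{Q>x\}$ with $x>0$. Replacing the indicators by ramps, we find a nondecreasing $\Lambda$-Lipschitz function $\chi$ with $\chi(0)=0$ and $\|\chi\circ Q-W\|_{L^2}<\kappa/8$.

Let $Z$ be aligned with $g$, with step function $\chi\circ g^\sharp$. Then $\|Z-U_0\|\le\kappa/8$ with probability tending to one. The function $\Lambda x-\chi(x)$ is nonnegative and nondecreasing, so $\Lambda g-Z$ is aligned with $U_0$. Hence $\langle U_0-U,\Lambda g-Z\rangle\ge0$. With (18), this gives
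$$\kappa-o_{\mathbb P}(1)\le\|U_0-U\|^2\le2\langle U_0-U,Z\rangle+\frac\kappa2\le\frac{4\Lambda\,\|\hat B_v-Y\|}{\|Y\|}+\frac\kappa2 .$$
Thus $\|\hat B_v-Y\|$ is bounded away from zero with probability tending to one, and (17) completes the proof. ∎
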